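# Online Learning in Social Networks When the Rate of Change Is Unknown and Changing

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents in a network receive noisy signals about a geometric random walk $x_{t+1}=a_tx_t+r_t$ that grows at a mean rate $a>1$. Existing guarantees of bounded error in this model require the rate to be constant and known exactly. We determine what can be achieved when it is neither. The agents know only that $\log a_t$ is a superposition of modes $\zeta^t$, with $\zeta$ in a given compact subset $E$ of the closed unit disc $\mathbb D$. The optimal mean-square deviation (MSD) is bounded if $a\varrho(E)<1$ and diverges if $a\varrho(E)>1$, where $\varrho(E)$ is the largest modulus of an accumulation point of $E$. Below this threshold we find its exact asymptotic value, for every agent of every network, provided that no mode has modulus exactly $1/a$. In all cases, the optimal root-mean-square error grows per period by a factor equal to the logarithmic capacity of $\mathbb D\cup aE$. One estimator, with no tuning parameter, attains both the exact value and the growth factor. Even a constant unknown rate rules out vanishing regret, and in the worst case it multiplies the optimal MSD by $\Theta(\log^2N)$ on a network of $N$ agents.

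## 1 Introduction

Learning a moving state from private signals and from neighbors is a basic problem in social learning [1, 2, 3] and distributed filtering [4, 5]. Shahrampour, Rakhlin and Jadbabaie [6] studied it for a geometric random walk, with particular attention to rates of change above one. They gave two consensus estimators, the range of rates for which these have bounded variance, their steady state MSD, and a regret bound. Their agents know the rate. The paper suggests that a fixed rate can be learned in advance from ratios of signals, and it leaves a changing rate open.

When the state grows, this assumption matters a great deal. An error $\delta$ in the rate moves a prediction by $\delta x_t$, so the agents need new digits of the rate in every period. Later dynamic regret bounds [7, 8] charge for the movement of the state, or for its deviation from known dynamics, and both are exponentially large here. The no-regret guarantees for unknown linear systems in [9, 10, 11] assume time-invariant, non-explosive dynamics. Unstable modes are considered in [12], again for a time-invariant system.

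We describe the uncertainty about the rate by its spectrum $E$. This covers constant rates, seasonal rates, rates with transients, and band-limited drift. Our main result, Theorem 4, compares all strategies, linear or not, with messages of any size. It gives the threshold for bounded MSD, the exact optimal MSD below the threshold, and the exact exponential growth rate above it. The lower bounds hold even if the agents are told the whole rate sequence to within $t^{-2}$. The upper bounds come from a weighted geometric mean of past signals that uses no such information.

Two examples show how little change can be tolerated. If the rate converges to $a$ through an unknown mixture of decaying exponentials, the optimal error grows by the factor $(a+1)^2/(4a)$ per period. If the rate drifts with bandwidth $\omega$, the error grows exponentially for every $\omega>0$, and the exponent vanishes only like $1/\log(1/\omega)$.

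We then turn to a constant unknown rate. Its price is governed by the mean age of the information that an agent would use if she knew the rate. Depending on the network and the noise levels, the price ranges from a factor near one to a factor of order $\log^2N$. We also give a single-consensus-step estimator that does not need the exact rate, and we compute its MSD.

The closest earlier results concern one fully observed series. Estimating a constant explosive root leaves a non-vanishing term in the error of the least squares predictor [13, 14], and minimax estimation of the root is treated in [15]. Capacity governs the *decay* of prediction errors for noiseless deterministic stationary sequences [16, 17], and Chebyshev polynomials are used for sequence prediction in [18]. The cancellation of modes by our estimator is a form of the internal model principle [19]. Our lower bound combines the van Trees method [20] with the idea of a hardest one-dimensional subproblem [21].

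## 2 Preliminaries

### 2.1 State and Observation Model

The state and the private signals of the agents $j\in\{1,\dots,N\}$ satisfy
$$x_0=0,\qquad x_{t+1}=a_tx_t+r_t,\qquad y_{j,t}=x_t+w_{j,t}.\tag{1}$$
The noises $r_t$ and $w_{j,t}$ are independent centered Gaussians with known variances $\sigma_r^2,\sigma_w^2>0$.

Let $E$ be a compact subset of the closed unit disc $\mathbb D$ that contains $1$ and is closed under conjugation. Let $\mathcal M(E)$ be the real Banach space of complex measures on $E$ satisfying $\nu(\{\bar\zeta:\zeta\in B\})=\overline{\nu(B)}$, with the total variation norm.

**Assumption 1.** *For some $\nu\in\mathcal M(E)$,*
$$\log a_t=\int_E\zeta^t\,d\nu(\zeta),\qquad a\triangleq e^{\nu(\{1\})}>1.\tag{2}$$
*The agents know $E$ but not $\nu$.*

The set $E=\{1\}$ gives the constant rates, and the $m$-th roots of unity give the rates of period $m$. An arc of the unit circle gives band-limited drift, and points inside the disc give transients.

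Put $X_t=a_0\cdots a_{t-1}$, with $X_0=1$. By dominated convergence,
$$\Big|\log\frac{X_{s+k}}{X_s}-k\log a\Big|\le\int_{E\setminus\{1\}}|1+\zeta+\dots+\zeta^{k-1}|\,d|\nu|=o(k).$$
Thus $a$ is the mean rate of change. For every $\delta>0$ there is $C_\delta$ with
$$C_\delta^{-1}(ae^{-\delta})^k\le X_{s+k}/X_s\le C_\delta(ae^{\delta})^k\qquad\text{for all }s,k\ge0.\tag{3}$$

Throughout, $C$ and $c$ are positive constants that do not depend on $t$ and may change from line to line. Bounds that involve them are asserted for large $t$.

### 2.2 Communication Structure

The agents are the vertices of an undirected graph with distance $d(\cdot,\cdot)$, and information crosses one edge per period. A *strategy* for agent $i$ therefore chooses each estimate $\hat x_{i,t}$ as a measurable function of
$$\{y_{j,t-k}:\ 1\le k<t,\ d(i,j)\le k\}.$$
This is what she holds if all signals are relayed, as in the oracle benchmark of [22]. Both estimators of [6] are strategies in this sense. We fix $i$ and write
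$$n_k=|\{j:d(i,j)\le k\}|.$$

### 2.3 Estimate Updates

Fix $t\ge2$ and let $\langle y\rangle=\max\{|y|,1\}$. Take real weights $u=(u_{kj})$, for $1\le k<t$, that vanish when $d(i,j)>k$. They define the *geometric estimate*
$$\hat x_{i,t}=\operatorname{sgn}(y_{i,t-1})\,\min\Big\{t\langle y_{i,t-1}\rangle,\ \prod_{k,j}\langle y_{j,t-k}\rangle^{u_{kj}}\Big\}.\tag{4}$$
The cap is only a safeguard against rare events. To the weights we attach a real monic polynomial and a sequence of costs:
$$q_k=1-\sum_{l\le k}\sum_ju_{lj},\qquad q(\zeta)=\sum_{k=0}^{t-1}q_k\zeta^{t-1-k},\qquad e_k=\sigma_r^2q_k^2+\sigma_w^2\sum_ju_{kj}^2,$$
where $u_{0j}=0$. Write $\|q\|_E=\max_E|q|$.

Our estimator uses (4) with the weights that minimize the strictly convex function
$$H(u)=\sum_{k=1}^{t-1}\frac{e_k}{\langle y_{i,t-k}\rangle^2}+\|q\|_E^2.\tag{5}$$

For a given $q$, every $e_k$ is smallest for the *even* weights, which equal $(q_{k-1}-q_k)/n_k$ whenever $d(i,j)\le k$. We identify each real monic $q$ of degree $t-1$ with its even weights, so that
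$$e_0(q)=\sigma_r^2q_0^2,\qquad e_k(q)=\sigma_r^2q_k^2+\frac{\sigma_w^2}{n_k}(q_{k-1}-q_k)^2.$$
Minima over $q$ range over these polynomials.

### 2.4 Error Process

Let $A_k=X_t/X_{t-k}$, and define
$$\xi(u)=\sum_{k,j}A_ku_{kj}w_{j,t-k}-\sum_{k=0}^{t-1}A_kq_kr_{t-k-1},\qquad J(u)=\sum_{k=0}^{t-1}A_k^2e_k.\tag{6}$$
For deterministic weights, $J(u)=\mathbb E\,\xi(u)^2$. We also regard $J(q)$ as a quadratic form on all real polynomials of degree less than $t$. It satisfies
$$\sigma_r^2\sum_kA_k^2q_k^2\le J(q)\le C\sum_kA_k^2q_k^2.\tag{7}$$

An agent who knew the rates could use the linear estimate $\sum_{k,j}u_{kj}A_ky_{j,t-k}$, whose error is exactly $\xi(u)$. Gaussian conditional means are linear, so her optimal MSD would be
$$V^0_{i,t}=\min_qJ(q).$$

The geometric estimate has nearly the same error when $q$ is small on $E$. Call a family of weights, one array for each $t$, *localized* if the following hold:

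- $A_k(|q_k|+\sum_j|u_{kj}|)$ is at most $C$ for all $k$, and at most $e^{-ct}$ for $k>t/2$;
- $X_t\|q\|_E\le e^{-ct}$.

Let $\Omega$ be the event that $|r_s|,|w_{j,s}|\le t$ for all $s<t$ and all $j$. Let $\Omega'=\Omega\cap\{|x_t|\ge e^{-\sqrt t}X_t\}$.

**Lemma 2.** *The estimate (4), with weights that may depend on the signals, has the following properties.*

*(a) The complement of $\Omega$ contributes $o(1)$ to the MSD, and $\mathbb P(\Omega\setminus\Omega')\le Ce^{-\sqrt t}$.*

*(b) On $\Omega$, for all $u$,*
$$(\hat x_{i,t}-x_t)^2\le t^C\big(1+x_t^2H(u)\big),\qquad x_t^2H(u)\le t^C\big(J(u)+X_t^2\|q\|_E^2\big).$$

*(c) On $\Omega'$, localized weights give $\hat x_{i,t}-x_t=\xi(u)+O(e^{-ct})$.*

*(d) Deterministic localized weights have MSD equal to $J(u)+o(1)$.*

Proofs that are not given in the text are in the Supplementary Material.

## 3 Social Learning: Optimal Deviation and Regret Analysis

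A strategy can be tailored to any single $\nu$, so a benchmark must involve some uncertainty. We allow very little, which makes the lower bounds stronger.

**Definition 3 (Optimal MSD).** *Let $\mathrm{MSD}_{i,t}(\nu)=\mathbb E_\nu(\hat x_{i,t}-x_t)^2$. The optimal MSD at $\nu$ is*
$$\mathrm{MSD}^*_{i,t}=\inf_{\text{strategies}}\ \sup_{\nu'\in\mathcal M(E):\ \|\nu'-\nu\|\le t^{-2}}\mathrm{MSD}_{i,t}(\nu').$$

Let $\varrho(E)$ be the largest modulus of an accumulation point of $E$, with $\varrho(E)=0$ for finite $E$. The *active modes* are
$$E_+=\{\zeta\in E:\ a|\zeta|>1\}.$$
We write $\operatorname{cap}$ for logarithmic capacity.

**Theorem 4.** *Under Assumption 1, the following hold for every network and every agent $i$.*

*(a) (Threshold.) If $a\varrho(E)<1$, then $\mathrm{MSD}^*_{i,t}$ is bounded in $t$. If $a\varrho(E)>1$, then $\mathrm{MSD}^*_{i,t}\to\infty$.*

*(b) (Exact value.) If $a\varrho(E)<1$ and no point of $E$ has modulus $1/a$, then*
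$$\mathrm{MSD}^*_{i,t}=V_{i,t}+o(1),\qquad V_{i,t}\triangleq\min\{J(q):\ q=0\text{ on }E_+\}.\tag{8}$$

*(c) (Growth.) In all cases,*
$$\lim_{t\to\infty}\big(\mathrm{MSD}^*_{i,t}\big)^{1/(2t)}=\operatorname{cap}(\mathbb D\cup aE).\tag{9}$$

*(d) (Attainment.) The estimator (4)–(5) does not depend on $\nu$. Uniformly over $\|\nu'-\nu\|\le t^{-2}$, its MSD is $V_{i,t}+o(1)$ in case (b), and at most $t^C\,\mathrm{MSD}^*_{i,t}$ in all cases.*

Comparing (8) with $V^0_{i,t}$ shows exactly what ignorance of the rate costs: one linear constraint for each active mode. The network enters only through the numbers $n_k$. It affects the value of the MSD, but neither the threshold nor the growth factor.

All the lower bounds come from one quantity,
$$W_{i,t}=\min_q\big\{J(q)+t^{-10}X_t^2\|q\|_E^2\big\}\ \ge\sigma_r^2.\tag{10}$$
Let $\psi_\epsilon(\theta)=\epsilon^{-1}\cos^2(\pi\theta/(2\epsilon))$, a probability density on $[-\epsilon,\epsilon]$.

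**Lemma 5.** *For each $t$ there is $\eta\in\mathcal M(E)$ with $\|\eta\|=1$ such that, for every $\epsilon\in[t^{-4},t^{-2}]$ and every strategy,*
$$\int\mathrm{MSD}_{i,t}(\nu+\theta\eta)\,\psi_\epsilon(\theta)\,d\theta\ \ge\ (1-o(1))\,W_{i,t}.$$
*The $o(1)$ term depends on neither $\epsilon$ nor the strategy.*

The next corollary evaluates the growth factor $\Gamma=\operatorname{cap}(\mathbb D\cup aE)$ in several cases.

**Corollary 6.**

*(a) Let $E=\{1\}\cup[0,\rho]$ with $0<\rho\le1$. The optimal MSD is bounded if $a\rho<1$. If $a\rho>1$, then $\Gamma=(a\rho+1)^2/(4a\rho)$.*

*(b) Let $E$ be the arc of the unit circle on which $|\arg\zeta|\le\omega$, with $0<\omega<\pi$. Then $\Gamma>1$, and as $\omega\to0$,*
$$\log\Gamma=\frac{(\log a)^2}{\log(1/\omega)+O(1)}.$$

*(c) If $E$ is countable and $a\varrho(E)>1$, the optimal MSD diverges subexponentially.*

*(d) If $E$ contains the unit circle, then $\Gamma=a$, the growth factor of the state itself.*

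*Proof.* We use standard facts about capacity [23]. A disc or circle of radius $R$ has capacity $R$, a segment has one quarter of its length, and adding a countable set changes nothing. This gives (c) and (d). For (a), the map $z\mapsto z+1/z$ sends the complement of $\mathbb D\cup[1,a\rho]$ conformally onto the complement of $[-2,\,a\rho+1/(a\rho)]$, and it preserves capacity.

For (b), let $g$ be the Green function of the complement of $\mathbb D\cup aE$ with pole at infinity. The function $\log|z|-g(z)$ is harmonic on that domain. It equals $0$ on the unit circle, $\log a$ on the arc $aE$, and $\log\Gamma$ at infinity. Hence $\Gamma>1$.

Let $\mu$ be the equilibrium measure of $aE$, an arc of capacity $a\sin(\omega/2)$. The function $\int\log|(1-z\bar v)/(z-v)|\,d\mu(v)$ is harmonic on the same domain. It equals $0$ on the unit circle, $\log(1/\omega)+O(1)$ on the arc, and $\log a$ at infinity. Comparing the two functions by the maximum principle gives the formula. ∎

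In Definition 3 the unfavorable $\nu'$ may depend on $t$. The lower bound also holds, along a subsequence of times, for typical fixed rate sequences.

**Proposition 7.** *Fix a strategy. For all $\nu$ in the open set $\{a>1\}\subset\mathcal M(E)$, except for a meager set,*
$$\limsup_{t\to\infty}\ \mathrm{MSD}_{i,t}(\nu)/W_{i,t}(\nu)\ge1.$$

*Proof.* The function $\mathrm{MSD}_{i,t}$ is lower semicontinuous in $\nu$ by Fatou's lemma. The function $W_{i,t}$ is an infimum of continuous functions, so it is upper semicontinuous. Hence the set where $\mathrm{MSD}_{i,t}\le(1-1/n)W_{i,t}$ for all $t\ge n$ is closed. On a ball of radius $t^{-2}$, $W_{i,t}$ varies by a factor $1+O(1/t)$, so Lemma 5 shows that this set has empty interior. Take the union over $n$. ∎

### Regret Analysis

From here to the end of Section 4, let $E=\{1\}$, so that the rate is an unknown constant and $A_k=a^k$. For infinite sequences with $\sum_ka^{2k}q_k^2<\infty$, put $J(q)=\sum_{k\ge0}a^{2k}e_k(q)$ and
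$$V_i^0=\min\{J(q):q_0=1\},\qquad V_i=\min\Big\{J(q):q_0=1,\ \sum_kq_k=0\Big\}.\tag{11}$$
We have $V^0_{i,t}\to V_i^0$, by truncation in one direction and by a diagonal subsequence and Fatou's lemma in the other. The proof of Theorem 4(b) shows that $V_{i,t}\to V_i$.

Let $u_k=q_{k-1}-q_k$ be the total weight on signals of age $k$. Then $\sum_kq_k=\sum_kku_k$. The additional constraint in (11) therefore says that *the mean age of the information used must be zero*. In particular, some weights must be negative.

Define the regret against an agent who knows the rate by
$$R_T(a)=\frac1T\sum_{t=2}^T\big(\mathrm{MSD}_{i,t}-V^0_{i,t}\big).$$

**Proposition 8.** *For every $a>1$ and every strategy,*
$$\liminf_{T\to\infty}\ \sup_{|\log(a'/a)|\le T^{-2}}R_T(a')\ \ge\ V_i-V_i^0\ \ge\ (a^2-1)\sigma_r^2.$$
*The estimator (4)–(5) has $R_T(a)\to V_i-V_i^0$.*

*Proof.* In Lemma 5 we have $\eta=\pm\delta_1$, and $\psi_\epsilon$ is even. So the choice $\epsilon=T^{-2}$ gives one prior that serves all $t\in[\sqrt T,T]$. On its support, $V^0_{i,t}$ varies by a factor $1+O(1/T)$. Average over $t$, and use $W_{i,t}\to V_i$ from the proof of Theorem 4(b). The second inequality is part of Proposition 9 below. The last claim follows from Theorem 4(d). ∎

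Thus, on every network, learning the rate has a permanent cost.

## 4 The Impact of Friendships on the Price of an Unknown Rate

A new friendship can only increase the numbers $n_k$, so it never increases $V_i$ or $V_i^0$. The gap between the two depends on the network in a less obvious way. Let $q^0$ attain $V_i^0$, and let $\tau_i=\sum_kq^0_k$ be the mean age of the information used by an agent who knows the rate.

**Proposition 9.** *For every network and all noise variances,*
$$(a^2-1)\sigma_r^2\,\tau_i^2\ \le\ V_i-V_i^0\ \le\ (1+a)^2\tau_i^2\,V_i^0,\qquad 1\le\tau_i\le\tfrac12\log_aN+C_a,$$
*where $C_a$ depends only on $a$. Moreover, let $L$ be a random variable with $\mathbb P(L=k)\propto n_ka^{-2k}$ for $k\ge1$. Then*
$$\lim_{\sigma_r\to0}\frac{V_i}{V_i^0}=1+\frac{(\mathbb EL)^2}{\operatorname{Var}L}.\tag{12}$$

*Proof.* If $q_0=1$, orthogonality gives $J(q)=V_i^0+J(v)$, where $v=q^0-q$ and $v_0=0$. The second constraint in (11) reads $\sum_kv_k=\tau_i$. By Cauchy–Schwarz,
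$$\tau_i^2\le\frac1{a^2-1}\sum_ka^{2k}v_k^2\le\frac{J(v)}{(a^2-1)\sigma_r^2}.$$
For the upper bound, take $v_k=\tau_i(q^0_{k-1}-q^0_k)$ for $k\ge1$. Apply the triangle inequality to the two parts of $J$, using $n_k\ge n_{k-1}$. This gives $J(v)\le(1+a)^2\tau_i^2J(q^0)$.

Replacing $q_k$ by $\min_{l\le k}\max\{q_l,0\}$ increases no term of $J$. By uniqueness, $q^0$ is nonnegative and nonincreasing, so $\tau_i\ge1$. Comparison with $(1,0,0,\dots)$ gives $q^0_{k-1}-q^0_k\le\sqrt N a^{1-k}$. Hence $q_k^0\le\min\{1,\sqrt Na^{1-k}/(a-1)\}$, and summing gives the upper bound on $\tau_i$.

As $\sigma_r\to0$, both minima decrease to the corresponding infima of the $\sigma_w^2$ part of $J$. Write $u_k=f(k)\,\mathbb P(L=k)$. That part is proportional to $\mathbb Ef(L)^2$. Under the constraint $\mathbb Ef(L)=1$, the minimizer is $f=1$. With the further constraint $\mathbb E[Lf(L)]=0$, it is $f(k)=1-(k-\mathbb EL)\,\mathbb EL/\operatorname{Var}L$. This gives (12). ∎

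**Corollary 10.** *Fix $a>1$.*

*(a) On the complete graph, $V_i=a^2\Sigma_{KF}+(a^2-1)\sigma_w^2/N$, where $\Sigma_{KF}=V_i^0$ is the MSD of the centralized Kalman predictor.*

*(b) The supremum of $V_i/V_i^0$ over all noise variances and all networks with at most $N$ agents is $\Theta(\log^2N)$.*

*(c) The infimum of $V_i/V_i^0$ over all noise variances and all networks is $1$.*

*Proof.* (a) Let $f(z)=\sum_kq_ka^kz^k$. Then $J(q)+\sigma_w^2/N$ is the mean over the unit circle of $|f|^2(\sigma_r^2+|1-az|^2\sigma_w^2/N)$. The constraint $f(1/a)=0$ holds exactly when $f=\frac{1-az}{1-z/a}\tilde f$ with $\tilde f$ in the Hardy space $H^2$. The factor equals $1$ at the origin and has modulus $a$ on the circle. Therefore $V_i+\sigma_w^2/N=a^2(V_i^0+\sigma_w^2/N)$.

(b) Proposition 9 gives the upper bound. For the lower bound, let $i$ be the root of a complete $b$-ary tree of depth $h$, with $b>a^2$ fixed. Then $L-h$ has exponential tails, uniformly in $h$. So (12) is at least $ch^2$, and $h$ can be taken of order $\log N$.

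(c) Put $i$ at one end of a path with $h-1$ edges, and attach $\lceil a^{2h}/h\rceil$ leaves to the other end. Then $\mathbb P(L\ge h)$ has order $1/h$. Hence $\mathbb EL=O(1)$, while $\operatorname{Var}L$ has order $h$. Let $h\to\infty$ in (12). ∎

In the last example, the crowd is too distant to say much about the current state, but it teaches the agent the rate.

The optimal estimator uses relayed signals. Bounded MSD can also be obtained with the communication used in [6]. Let $P$ be a symmetric doubly stochastic communication matrix for the graph, with eigenvalues $\lambda_1,\dots,\lambda_N$. Let $\alpha\in(0,1]$ and $\ell_{j,t}=\log\langle y_{j,t}\rangle$. The agents run
$$z_{t+1}=(P-\alpha I)z_t+\alpha P\ell_t\quad(t\ge1),\qquad z_1=0.\tag{13}$$
Agent $i$ uses (4), with the product replaced by $\exp\big(z_{i,t}+(z_{i,t}-z_{i,t-1})/\alpha\big)$.

**Proposition 11.** *Suppose that $a|\lambda_m-\alpha|<1$ for every nonzero $\lambda_m$. Then the MSD of this estimator, averaged over the agents, converges to*
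$$\sigma_r^2\Big(1+\frac{a^2\alpha^2}{1-a^2(1-\alpha)^2}\Big)+\frac{\sigma_w^2}{N}\sum_{m=1}^N\lambda_m^2\Big(a^2(1+\alpha)^2+\frac{a^4\big(1-(1+\alpha)(\lambda_m-\alpha)\big)^2}{1-a^2(\lambda_m-\alpha)^2}\Big).$$

*Proof.* Let $B=P-\alpha I$. The weights of age $1$ are the entries of $(1+\alpha)P$. Those of age $k\ge2$ are the entries of $((1+\alpha)B-I)B^{k-2}P$. Their row sums give $q_k=-\alpha(1-\alpha)^{k-1}$ for $k\ge1$, so $q(1)=(1-\alpha)^{t-1}$. The hypothesis makes these weights localized. Apply Lemma 2(d), diagonalize $P$, and sum the geometric series in (6). ∎

The stability condition of [6] implies the hypothesis, so this estimator covers the same range of rates. For $P=\mathbf 1\mathbf 1^{\mathsf T}/N$ and $\alpha=1-a^{-2}$, the MSD tends to $a^2\sigma_r^2$ as $N\to\infty$. This is optimal by Corollary 10(a). By continuity in $\alpha$, a rough value of $a$ suffices to come close to it.

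## 5 Conclusion

We determined how well a network can track a growing geometric random walk whose rate is unknown and has its spectrum in a given set $E$. The threshold for bounded MSD is $a\varrho(E)=1$. Below it, each active mode imposes one constraint on the weights, and the network determines the cost of these constraints. Above it, the growth of the error is a logarithmic capacity, which no choice of network can change.

The model is scalar and Gaussian, and $E$ is known. We have not decided boundedness on the boundary $a\varrho(E)=1$, or found the exact constant when a mode has modulus $1/a$. Formula (9) holds in both of these cases.

## Supplementary Material

***Proof of Lemma 2.*** (a) Gaussian tails give $\mathbb P(\Omega^c)\le e^{-ct^2}$. Because of the cap in (4), both $x_t$ and $\hat x_{i,t}$ have fourth moments at most $e^{Ct}$. Cauchy–Schwarz gives the first claim. The variable $x_t/X_t=\sum_{s<t}r_s/X_{s+1}$ is Gaussian with variance at least $\sigma_r^2/a_0^2$, which gives the second.

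(b) On $\Omega$, (3) yields
$$\Big|\frac{x_{s'}}{X_{s'}}-\frac{x_s}{X_s}\Big|\le\frac{Ct}{X_s}\qquad(0\le s\le s'\le t).\tag{14}$$
Hence $|x_s|\le CtX_s$ and $|x_t|\le CtA_k\langle x_{t-k}\rangle$. The numbers $\langle y_{j,s}\rangle$ and $\langle x_s\rangle$ differ by a factor of at most $1+t$. The second inequality in (b) follows.

Define the logarithmic noises
$$\tilde w_{j,s}=\log\langle y_{j,s}\rangle-\log\langle x_s\rangle,\qquad\tilde r_s=\log\langle x_{s+1}\rangle-\log\langle x_s\rangle-\log a_s.$$
For real $v,v'$ we have $|\log\langle v\rangle-\log\langle v'\rangle|\le|v-v'|/\min\{\langle v\rangle,\langle v'\rangle\}$. Also, $\log\langle a_sx_s\rangle-\log\langle x_s\rangle-\log a_s$ is bounded, and it vanishes unless $|x_s|\le C$. Therefore, on $\Omega$,
$$|\tilde w_{j,s}|,\ |\tilde r_{s-1}|\le Ct^2/\langle x_s\rangle.\tag{15}$$

Write the product in (4) as $\langle x_t\rangle e^\Delta$. Summation by parts, together with $\langle x_0\rangle=1$ and (2), gives the exact identity
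$$\Delta=\sum_{k,j}u_{kj}\tilde w_{j,t-k}-\sum_{k=0}^{t-1}q_k\tilde r_{t-k-1}-\int q\,d\nu.\tag{16}$$
By (15) and Cauchy–Schwarz, $x_t^2\Delta^2\le t^C(1+x_t^2H(u))$.

If $|x_t|\le t^2$, the cap bounds the error by $Ct^3$. Otherwise $y_{i,t-1}$ has the sign of $x_t$, and $|x_t|\le t\langle y_{i,t-1}\rangle\le Ct|x_t|$. The error is then at most
$$|x_t|\min\{Ct,\,|e^\Delta-1|\}\le Ct|x_t\Delta|.$$
This proves the first inequality in (b).

(c) On $\Omega'$, (3) and (14) give, for $k\le t/2+1$,
$$|x_{t-k}|\ge e^{ct},\qquad x_t/x_{t-k}=A_k\big(1+O(e^{-ct})\big).\tag{17}$$
For $s=t-k$ with $k\le t/2$, we thus have $\tilde w_{j,s}=\log(1+w_{j,s}/x_s)$ and $\tilde r_{s-1}=-\log(1-r_{s-1}/x_s)$. Expanding the logarithms,
$$x_t\tilde w_{j,t-k}=A_k\big(w_{j,t-k}+O(e^{-ct})\big),\qquad x_t\tilde r_{t-k-1}=A_k\big(r_{t-k-1}+O(e^{-ct})\big).$$
For $k>t/2$, both left sides are $O(t^CA_k)$ by (14) and (15).

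For localized weights, (16) now gives $x_t\Delta=\xi(u)+O(e^{-ct})$, and $|\xi(u)|\le t^C$. So $\Delta=O(e^{-ct})$ and the cap is inactive. The error is $x_t(e^\Delta-1)=\xi(u)+O(e^{-ct})$.

(d) Here $\xi(u)$ is Gaussian with variance $J(u)\le Ct$, and by (b) the error is at most $t^C$ on $\Omega$. By (a), the complement of $\Omega'$ contributes $o(1)$ to both second moments. On $\Omega'$, apply (c). ∎

***Proof of Lemma 5.*** *Step 1: the hardest direction.* Write $W=W_{i,t}$. Let $q$ attain (10), and let $p_s=q_{t-1-s}$ be its coefficient of $\zeta^s$. Then
$$I\triangleq\frac W{X_t^2}=\sum_{s=0}^{t-1}\frac{\sigma_r^2p_s^2}{X_{s+1}^2}+\sum_{s=1}^{t-1}\frac{\sigma_w^2(p_s-p_{s-1})^2}{n_{t-s}X_s^2}+t^{-10}\|q\|_E^2.$$

By the Hahn–Banach and Riesz theorems, every subgradient of $\frac12\|\cdot\|_E^2$ at $q$ has the form $f\mapsto\|q\|_E\int f\,d\eta$, with $\|\eta\|=1$ and $\int q\,d\eta=\|q\|_E$. Averaging with the conjugate reflection lets us take $\eta\in\mathcal M(E)$. If $\|q\|_E=0$, take $\eta=\delta_1$.

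Choose the subgradient that certifies the optimality of $q$. Put
$$h_s=\int\zeta^sd\eta,\qquad\kappa=t^{-10}\|q\|_E,\qquad\beta_0=0,\qquad\beta_s=\frac{\sigma_w^2(p_s-p_{s-1})}{n_{t-s}X_s^2}\quad(1\le s<t).$$
Optimality in the coordinate $p_s$, for $0\le s\le t-2$, reads
$$\beta_{s+1}=\beta_s+\kappa h_s+\sigma_r^2p_s/X_{s+1}^2.$$
Define $\beta_t$ by the same equation with $s=t-1$. Multiplying the equations by $p_s$ and summing by parts gives $\beta_t=I$.

Set $b_s=X_s\beta_s/\sqrt I$ and $v_s=\sigma_r^2p_s/(X_{s+1}\sqrt I)$. Also set $\kappa_0=\kappa/\sqrt I$ and $g_s=\kappa_0h_sX_{s+1}$. Then
$$b_0=0,\qquad b_{s+1}=a_sb_s+g_s+v_s,\qquad b_t=\sqrt W,\tag{18}$$
$$\sum_{s=0}^{t-1}\frac{v_s^2}{\sigma_r^2}+\sum_{s=1}^{t-1}\frac{n_{t-s}b_s^2}{\sigma_w^2}+t^{10}\kappa_0^2=1.\tag{19}$$
Since $W\ge\sigma_r^2$, these imply
$$\kappa_0\le t^{-5},\qquad\sum_{s<t}b_s^2+\sum_{s\le t-2}g_s^2\le C,\qquad|g_{t-1}|\le C\sqrt W.\tag{20}$$

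*Step 2: removing the random scale of the state.* Draw $\theta$ from $\psi_\epsilon$, independently of the noises, and run (1) with the rates $a_s'=a_se^{\theta h_s}$. Since $|h_s|\le1$, their products satisfy $X_s'=(1+O(1/t))X_s$ for $s\le t$.

Fix $\delta\in(0,1)$ and an integer $m\ge1$, and let $t>m$. Define
$$\chi=\mathbf 1\{|y_{i,m}|\ge\delta X_m\},\qquad\phi=\chi X_m/y_{i,m},\qquad D_s=\phi\,a_s'x_s/X_{s+1}-\chi.$$
Given $\theta$, the variable $y_{i,m}/X_m$ is Gaussian with variance at least $c$. Hence $\mathbb E\chi\ge1-C\delta$.

Next, $|D_s|\le\delta^{-1}|a_s'x_s/X_{s+1}-y_{i,m}/X_m|$. Using $x_s/X_s'=\sum_{l<s}r_l/X'_{l+1}$ and (3), we get
$$\|D_s\|_{L^2}\le C\delta^{-1}(X_m^{-1}+t^{-1})\qquad(m\le s<t).\tag{21}$$
In these bounds $C$ is independent of $m$ and $\delta$.

*Step 3: integration by parts.* Let $y$ denote the signals available to agent $i$, and let $f$ be the joint density of $(\theta,x_1,\dots,x_t,y)$. Consider the vector field with the following components:

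- $\kappa_0\phi$ along $\theta$;
- $\chi b_s$ along $x_s$, for $1\le s<t$;
- $\chi b_t+g_{t-1}D_{t-1}$ along $x_t$.

No component depends on its own coordinate. Let $S$ be minus the derivative of $\log f$ along this field.

By (18), the derivative of $r_s=x_{s+1}-a_s'x_s$ is $\chi v_s+\chi(a_s-a_s')b_s-g_sD_s$, except that the last term is absent for $s=t-1$. The derivative of $w_{j,s}=y_{j,s}-x_s$ is $-\chi b_s$. Therefore
$$S=\chi S_0-\kappa_0\phi\frac{\psi_\epsilon'(\theta)}{\psi_\epsilon(\theta)}+\frac\chi{\sigma_r^2}\sum_{s<t}(a_s-a_s')b_sr_s-\frac1{\sigma_r^2}\sum_{s\le t-2}g_sD_sr_s,$$
where
$$S_0=\sum_{s<t}\frac{v_sr_s}{\sigma_r^2}-\sum_{s=1}^{t-1}\frac{b_s}{\sigma_w^2}\sum_{j:\,d(i,j)\le t-s}w_{j,s}.$$

We bound the four terms of $S$ in $L^2$.

1. The first has norm at most $1$, by (19).
2. The Fisher information of $\psi_\epsilon$ is $\pi^2/\epsilon^2$, so the second has norm at most $\pi/(\delta t)$.
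3. The third has norm $O(\epsilon)$, by (20).
4. In the fourth, the indices $s<m$ contribute $O(t^{-5})$ for fixed $m$ and $\delta$, because $|g_s|\le t^{-5}X_{s+1}$. For $s\ge m$, the variable $D_s$ is determined by $\theta,w_{i,m},r_0,\dots,r_{s-1}$. These summands are therefore orthogonal, and (20) and (21) bound the norm of their sum by $C\delta^{-1}(X_m^{-1}+t^{-1})$.

Thus $\|S\|_{L^2}\le1+C/(\delta X_m)+o(1)$.

We may assume that the error of the strategy is square integrable. For fixed $y$, the quantities $\hat x_{i,t}$, $\chi$ and $\phi$ are constants. The density $f$ vanishes at $\theta=\pm\epsilon$ and has Gaussian decay in the states. Integrating by parts for fixed $y$, and then integrating over $y$, gives
$$\mathbb E[(x_t-\hat x_{i,t})S]=\mathbb E[\chi b_t+g_{t-1}D_{t-1}]\ge\sqrt W\Big(1-C\delta-\frac C{\delta X_m}-o(1)\Big).$$
Apply Cauchy–Schwarz. Then let $t\to\infty$, $m\to\infty$ and $\delta\to0$, in that order. All bounds are uniform in $\epsilon$ and in the strategy. ∎

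The next lemma shows that, below the threshold, the problems (5), (8) and (10) have almost the same solution. Assume the hypotheses of Theorem 4(b). Then $E_+$ is finite, say with $n$ points. By compactness, $a|\zeta|\le1-c$ on $E\setminus E_+$.

Let $M=\lfloor t/2\rfloor$. Let $\mathcal F$ be the affine space of real monic $q$ of degree $t-1$ that vanish on $E_+$ and have $q_k=0$ for $k\ge M$. Let $q^\circ$ minimize $J$ on $\mathcal F$. The polynomial $\zeta^{t-1-n}\prod_{\zeta'\in E_+}(\zeta-\zeta')$ shows that $J(q^\circ)\le C$.

**Lemma 12.** *Let $\hat q$ minimize*
$$F(q)=\sum_{k=0}^{t-1}\gamma_kA_k^2e_k(q)+R(q),$$
*where $|\gamma_k-1|\le e^{-ct}$ for $k\le M$, and $\gamma_k\ge e^{-3\sqrt t}$ for all $k$. Suppose that $R$ has one of two forms:*

- *$R(q)=\gamma X_t^2\|q\|_E^2$, with $e^{-3\sqrt t}\le\gamma\le t^C$;*
- *$R(q)=0$ if $q$ vanishes on $E_+$, and $R(q)=\infty$ otherwise.*

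*Then $J(\hat q-q^\circ)$, $R(\hat q)$ and $|F(\hat q)-J(q^\circ)|$ are all $O(e^{-ct})$.*

*Proof.* For $q\in\mathcal F$ and $\zeta\in E\setminus E_+$, (3) and (7) give
$$X_t|q(\zeta)|\le\sum_{k<M}A_k|q_k|\,X_{t-k}|\zeta|^{t-1-k}\le e^{-ct}\sqrt{J(q)}.$$
So $R\le e^{-ct}J$ and $F=(1+O(e^{-ct}))J$ on $\mathcal F$. In particular,
$$F(\hat q)\le J(q^\circ)+O(e^{-ct})\le C.\tag{22}$$

It follows that $\sum_{k\le M}A_k^2\hat q_k^2\le C$, and that $A_k|\hat q_k|\le Ce^{2\sqrt t}$ for all $k$. For $\zeta\in E_+$, it also follows that
$$\Big|\sum_k\hat q_k\zeta^{-k}\Big|=|\hat q(\zeta)|\,|\zeta|^{1-t}\le e^{-ct}.$$
Since $|\zeta|^{-k}/A_k\le Ce^{-ck}$ on $E_+$, we obtain
$$\Big|\sum_{k<m}\hat q_k\zeta^{-k}\Big|\le Ce^{-cm}\qquad(\zeta\in E_+,\ n<m\le M).$$

Set the coefficients $\hat q_k$ with $k\ge m$ to zero. The matrix $(\zeta^{-k})_{\zeta\in E_+,\,1\le k\le n}$ is invertible. Hence a correction of size $O(e^{-cm})$ to the coefficients with indices $1,\dots,n$ produces a polynomial $q^{(m)}\in\mathcal F$. The correction is real because $E_+$ is closed under conjugation.

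Let
$$T_m=\sum_{k\ge m}\gamma_kA_k^2e_k(\hat q)+R(\hat q).$$
Truncation keeps the terms with $k<m$ and removes those with $k>m$. It replaces the term $k=m$ by at most $CA_{m-1}^2\hat q_{m-1}^2\le C(T_{m-1}-T_m)$. The correction and the penalty $R(q^{(m)})$ add $O(e^{-cm})$. Hence
$$F(\hat q)\le F(q^{(m)})\le F(\hat q)-T_m+C(T_{m-1}-T_m)+Ce^{-cm}.\tag{23}$$
This gives $T_m\le\frac C{C+1}T_{m-1}+e^{-cm}$. Starting from $T_n\le C$, we conclude that $T_{M-1}=O(e^{-ct})$.

Therefore $R(\hat q)$ and $\sum_{k\ge M-1}A_k^2\hat q_k^2$ are $O(e^{-ct})$. By (7), so is $J(\hat q-q^{(M)})$. By (22) and (23),
$$J(q^\circ)\le J(q^{(M)})\le F(\hat q)+O(e^{-ct})\le J(q^\circ)+O(e^{-ct}).$$
Finally, orthogonality in $\mathcal F$ gives $J(q^{(M)}-q^\circ)=J(q^{(M)})-J(q^\circ)=O(e^{-ct})$. The triangle inequality for $\sqrt J$ completes the proof. ∎

***Proof of Theorem 4.*** If $\|\nu'-\nu\|\le t^{-2}$, every ratio $X_{s+k}/X_s$ with $s+k\le t$ changes by a factor $1+O(1/t)$. So (3) holds for $\nu'$ up to time $t$, with the same $a$ and with uniform constants. Keeping $E_+$ fixed, the quantities $J$, $V_{i,t}$ and $W_{i,t}$ also change by a factor $1+O(1/t)$. The constants in Lemmas 2 and 12 depend on the rates only through (3) up to time $t$ and a bound on $\|\nu\|$. All the upper bounds below are therefore uniform over this ball.

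*A general comparison.* The weights (5) minimize $H$. Compare them with the minimizer of (10), and apply both inequalities of Lemma 2(b). The squared error is then at most $t^CW_{i,t}$ on $\Omega$. With Lemma 2(a) and Lemma 5, this yields
$$(1-o(1))\,W_{i,t}\le\mathrm{MSD}^*_{i,t}\le t^C\,W_{i,t},\tag{24}$$
and the estimator (4)–(5) satisfies the upper bound. This proves the last claim of (d).

*Part (b) and the rest of (d).* Apply Lemma 12 with all $\gamma_k=1$, once with each form of $R$. Both $V_{i,t}$ and $W_{i,t}$ equal $J(q^\circ)+o(1)$. The lower bound in (8) now follows from (24).

For the upper bound, note that $\sigma_r^2+x_t^2H(q)$ has the form of $F$, with
$$\gamma_0=1,\qquad\gamma_k=\frac{x_t^2}{A_k^2\langle y_{i,t-k}\rangle^2},\qquad\gamma=\frac{x_t^2}{X_t^2}.$$
On $\Omega'$, the hypotheses of Lemma 12 follow from (14), (17) and $\langle y_{i,s}\rangle\le CtX_s$. Hence the weights $\hat q$ chosen by (5) are localized on $\Omega'$. By Cauchy–Schwarz, they also satisfy
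$$|\xi(\hat q)-\xi(q^\circ)|\le t^C\sqrt{J(\hat q-q^\circ)}=O(e^{-ct}).$$
By Lemma 2(c), the error on $\Omega'$ is $\xi(q^\circ)+O(e^{-ct})$. On $\Omega$ it is at most $t^C$, because $W_{i,t}$ is bounded. The polynomial $q^\circ$ is deterministic, so Lemma 2(a) shows that the MSD is $J(q^\circ)+o(1)=V_{i,t}+o(1)$.

When $E=\{1\}$, the value $J(q^\circ)$ is the second minimum in (11), restricted to sequences supported on $k<M$. Finitely supported feasible sequences are dense in the feasible set, by truncation and a correction of $q_1$. Hence $V_{i,t}$ and $W_{i,t}$ both converge to $V_i$.

*Part (a).* Suppose that $a\varrho(E)<1$. Then $\{\zeta\in E:a|\zeta|\ge1\}$ is finite, and $a|\zeta|\le1-c$ on the rest of $E$. Let $q$ be the monic polynomial with simple zeros on that finite set, multiplied by the appropriate power of $\zeta$. Its even weights are localized, and $J(q)\le C$. Lemma 2(d) shows that the MSD is bounded.

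Suppose that $a\varrho(E)>1$. By (24), it suffices to show that $W_{i,t}\to\infty$. If not, then $W_{i,t}\le C$ along a subsequence, and the minimizers satisfy $|q_k|\le C/A_k$. By (3), the functions $f_t(z)=\sum_kq_kz^k$ are locally uniformly bounded on $|z|<a$. A further subsequence converges to a holomorphic function $f$ with $f(0)=1$. For each $\zeta\in E_+$,
$$|f_t(1/\zeta)|=|q(\zeta)|\,|\zeta|^{1-t}\le\frac{Ct^5}{X_t|\zeta|^{t-1}}\longrightarrow0.$$
Since $a\varrho(E)>1$, these zeros of $f$ accumulate inside $|z|<a$. So $f\equiv0$, a contradiction.

*Part (c).* Let $K=\mathbb D\cup aE$. The substitution
$$Q(z)=a^{t-1}q(z/a)=\sum_ka^kq_kz^{t-1-k}$$
is a bijection of the real monic polynomials of degree $t-1$. By (3), $A_k=a^ke^{o(t)}$ uniformly in $k\le t$. Parseval's identity and Cauchy–Schwarz give
$$\sum_ka^{2k}q_k^2\le\|Q\|_{\mathbb D}^2\le t\sum_ka^{2k}q_k^2.$$
Together with (7), this shows that, uniformly in $q$,
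$$J(q)=e^{o(t)}\|Q\|_{\mathbb D}^2,\qquad X_t\|q\|_E=e^{o(t)}\|Q\|_{aE}.$$
Therefore $W_{i,t}=e^{o(t)}\min_Q\|Q\|_K^2$.

Allowing complex coefficients does not lower this minimum, because $K$ is closed under conjugation and $Q$ can be replaced by $(Q(z)+\overline{Q(\bar z)})/2$. The Fekete–Szegő theorem [23, Section 5.5] states that, for a compact set $K\subset\mathbb C$, the $n$-th root of the least supremum norm on $K$ of a monic polynomial of degree $n$ converges to $\operatorname{cap}K$. Combining this with (24) proves (9). ∎
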